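# Gradient-projection maps that are relaxed resolvents and a sharp threshold for alternating projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a closed convex subset of a real Hilbert space, and let $f$ be convex with an $L$-Lipschitzian gradient. We ask when the gradient-projection map $P_C(I-\lambda\nabla f)$, $0<\lambda\le 2/L$, has the form $sI+(1-s)J$ with $J$ a resolvent. For $s=0$, this happens exactly when the map is a proximal mapping, provided that $\lambda\le 1/L$ or the space is finite-dimensional. The same argument shows that a monotone product of three metric projections is a proximal mapping, which is false for four. For $s>0$, the constraint must be inactive on $C$ relative to its closed affine hull. For $s<0$, we treat alternating projections between two intersecting closed convex sets and find a sharp threshold. If the product of the two projections is $\frac{1+c}{2+c}$-averaged with $c\le\frac13$, then $n$ iterations multiply the distance to the intersection by at most $c^{2n-1}$, as for subspaces. For no $c>\frac13$ does this averagedness imply linear convergence.

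**MSC:** 47H05; 47H09; 90C25

**Keywords:** gradient-projection method; resolvent; averaged mapping; proximal mapping; alternating projections

## 1 Introduction

The gradient-projection method minimizes a convex function $f$ with $L$-Lipschitzian gradient over a closed convex set $C$ by iterating

$$G_\lambda=P_C(I-\lambda\nabla f).$$

In 2011, Xu [1] studied this method through the averagedness of $G_\lambda$, and Ceng *et al.* [2] built strongly convergent schemes on that decomposition. Naraghirad [3, Theorems 5.3 and 5.4] went further and assumed, along a sequence of step sizes, that

$$G_\lambda=sI+(1-s)J, \tag{1.1}$$

where $s=(2-\lambda L)/4$ and $J$ is a resolvent of a fixed maximal monotone operator. This identity turns an explicit method into a relaxed proximal point method. To our knowledge, it has not been asked which problems satisfy it.

For a single step size and $|s|<1$, identity (1.1) on the whole space says that $G_\lambda$ is $\frac{1-s}{2}$-averaged. By the composition rule of Ogura and Yamada [4] (see also [5]), this always holds for $s=-\lambda L/(4-\lambda L)$ when $\lambda<2/L$. In particular, a product of two metric projections is $\frac23$-averaged. For closed *subspaces*, Bauschke *et al.* [6] found the exact constant $\frac{1+c}{2+c}$, where $c$ is the cosine of the Friedrichs angle. The same number $c$ gives the exact error $c^{2n-1}$ of alternating projections [7, 8]. Hence, for subspaces, every improvement on $\frac23$ implies linear convergence. For convex sets, linear convergence is usually derived from a regularity assumption on the intersection [9].

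A second line of work asks when operations on projections stay within a given class. Zarantonello [10, 11] treated sums and commuting products of conical projections. Bauschke *et al.* [12] treated linear combinations of general projections. Yu [13] gave conditions under which a product of two proximal mappings is the proximal mapping of the sum.

In this paper we study (1.1) for each sign of $s$.

- For $s=0$, we prove that a monotone map $P_C\circ\nabla h\circ P_D$ is necessarily a gradient, if $\nabla h$ is Lipschitzian and either $h$ is convex or the space is finite-dimensional (Theorems 3.1 and 4.1).
- For $s>0$, we show that the hypothesis of [3] confines a solvable problem to a multiple of the squared distance to its own solution set, when the resolvents map $C$ into itself (Theorem 4.3 and Corollary 4.1).
- For $s<0$, we consider the product of the projections onto two intersecting closed convex sets. The subspace estimate remains valid, with the same constant, for averagedness constants up to and including $\frac47$. Beyond $\frac47$, linear convergence can fail altogether (Theorem 5.1 and Example 5.1).

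## 2 Preliminaries

Throughout, $H$ is a real Hilbert space, and $C$, $D$, $K$ are nonempty closed convex subsets of $H$. We write $d_C$, $\iota_C$ and $N_C$ for the distance function, the indicator function and the normal cone of $C$. Recall that $z=P_Cx$ if and only if $z\in C$ and $x-z\in N_C(z)$. Moreover, $\nabla(\frac12d_C^2)=I-P_C$, and

$$\|P_Cx-p\|^2\le\|x-p\|^2-d_C(x)^2,\quad p\in C. \tag{2.1}$$

The class of proper lower semicontinuous convex functions is denoted by $\Gamma_0(H)$. A *resolvent* is a map $J_r=(I+rQ)^{-1}$ with $Q$ maximal monotone and $r>0$. A *proximal mapping* is a map $\operatorname{prox}_\psi=(I+\partial\psi)^{-1}$ with $\psi\in\Gamma_0(H)$.

**Lemma 2.1** [14] *Let $T:H\to H$, $|s|<1$ and $\alpha=\frac{1-s}2$. The following are equivalent:*

(a) *$T=sI+(1-s)J$ for some resolvent $J$;*

(b) *$T$ is $\alpha$-averaged, that is, $T=(1-\alpha)I+\alpha S$ with $S$ nonexpansive;*

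(c) *for all $x,x'\in H$,*

$$\|Tx-Tx'\|^2+\frac{1-\alpha}{\alpha}\|(I-T)x-(I-T)x'\|^2\le\|x-x'\|^2.$$

**Lemma 2.2** [14] *A continuous monotone map $H\to H$ is maximal monotone. If $Q$ is maximal monotone, then the following hold.*

(a) *The values of $Q$ and $Q^{-1}$ are closed and convex, and so are the closures of the domain and the range of $Q$.*

(b) *$J_rx=J_\rho\big(\frac\rho r x+(1-\frac\rho r)J_rx\big)$ for $r,\rho>0$, and $J_rx\to P_{\overline{\operatorname{dom}}\,Q}\,x$ as $r\downarrow0$.*

(c) *If $Q^0y$ is the element of least norm in $Qy\neq\varnothing$, then $(Q^{-1}+\varepsilon I)^{-1}y\to Q^0y$ as $\varepsilon\downarrow0$, and $\|(Q^{-1}+\varepsilon I)^{-1}y\|\le\|Q^0y\|$.*

(d) *If $\dim H<\infty$, then the interior of $\overline{\operatorname{dom}}\,Q$ lies in $\operatorname{dom}Q$, and $Q$ is bounded on its compact subsets.*

An operator is *cyclically monotone* if $\sum_i\langle b_i,a_{i+1}-a_i\rangle\le0$ for every finite cycle $(a_i,b_i)$ in its graph.

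**Lemma 2.3** [15, 16] *An operator with nonempty graph is cyclically monotone if and only if it is contained in $\partial\Psi$ for some $\Psi\in\Gamma_0(H)$. A map $H\to H$ is a proximal mapping if and only if it is nonexpansive and is the gradient of a convex function.*

The next lemma is standard, and we include its short proof.

**Lemma 2.4** *Let $G:H\to H$ be continuous and monotone, and let $R=\overline{\operatorname{ran}}\,G$. Then $G(x+tm)=Gx$ for all $t\ge0$ if and only if $m\in N_R(Gx)$.*

*Proof* By maximality, $G(x+tm)=Gx$ is equivalent to

$$\langle x-x',Gx-Gx'\rangle+t\langle m,Gx-Gx'\rangle\ge0,\quad\forall x'\in H.$$

The first term is nonnegative. So the inequality holds for all $t\geq 0$ exactly when $\langle m,Gx-Gx'\rangle\ge0$ for all $x'$. □

## 3 Monotonicity and rigidity theorems

**Theorem 3.1** *Let $h:H\to\mathbb R$ have a Lipschitzian gradient, and suppose that*

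$$G=P_C\circ\nabla h\circ P_D$$

*is monotone. Assume that $h$ is convex or that $\dim H<\infty$. Then $G$ is the gradient of a convex function. If, in addition, $\nabla h$ is nonexpansive, then $G$ is a proximal mapping.*

*Proof* The last assertion follows from the first and Lemma 2.3. Put $R=\overline{\operatorname{ran}}\,G\subset C$ and $n=\nabla h-G$. The map $n$ is Lipschitzian, and the sets $Z_y=G^{-1}y$ are closed and convex.

Step I. We claim that

$$n(z)\in N_R(Gz)\quad\text{and}\quad N_D(z)\subset N_R(Gz),\quad z\in D. \tag{3.1}$$

Since $Gz=P_C\nabla h(z)$, we have $n(z)\in N_C(Gz)\subset N_R(Gz)$. If $m\in N_D(z)$, then $G(z+tm)=Gz$ for all $t\ge0$, and Lemma 2.4 applies.

In Steps II-IV we assume that $h$ is convex. Set $\psi=h+\iota_D$, so that $\partial\psi=\nabla h+N_D$.

Step II. Let $y=Gx$ and $w_t(x)=\operatorname{prox}_{t\psi}(x+ty)$ for $t>0$. We claim that

$$w_t(x)\in Z_y\quad\text{and}\quad x-w_t(x)\in N_R(y). \tag{3.2}$$

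Fix $\rho>0$ so small that $\rho n$ is a contraction. The equation $w=P_D(x-\rho n(w))$ has a solution $w\in D$, and (3.1) gives

$$x-w\in\rho n(w)+N_D(w)\subset N_R(Gw).$$

By Lemma 2.4, $Gw=Gx=y$. Hence $x+\rho y-w\in\rho\,\partial\psi(w)$, that is, $w=w_\rho(x)$. Thus the resolvent $S_\rho$ of $\partial\psi-y$ maps $Z_y$ into itself for all small $\rho$.

Now let $t$ be arbitrary, and take such a $\rho<t$. By Lemma 2.2(b), $w_t(x)$ is the fixed point of the contraction

$$w\mapsto S_\rho\Big(\frac\rho t x+\Big(1-\frac\rho t\Big)w\Big).$$

This contraction preserves $Z_y$, so $w_t(x)\in Z_y$. Therefore $x-w_t(x)\in t\,n(w_t(x))+N_D(w_t(x))$, and (3.1) yields (3.2).

Step III. We claim that $-w_t(x)/t$ tends, as $t\to\infty$, to a vector $v$ independent of $x$.

Let $A=\partial\psi-y$ and $E=\overline{\operatorname{ran}}\,\partial\psi$. By Lemma 2.2(b),

$$\frac{x-w_t(x)}t=\Big(I+\frac1tA^{-1}\Big)^{-1}\Big(\frac xt\Big)\longrightarrow P_Ey-y=:v(y).$$

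We have $v(y)\in N_R(y)$ by (3.2), while $-v(y)\in N_E(y+v(y))$. Let $y,y'\in\operatorname{ran}G$, and write $v=v(y)$ and $v'=v(y')$. The monotonicity of the two normal cones gives

$$\langle v-v',y-y'\rangle\ge0\quad\text{and}\quad-\langle v-v',y-y'+v-v'\rangle\ge0.$$

Adding these inequalities, we obtain $v=v'$.

Step IV. We prove that $G^{-1}$ is cyclically monotone.

Take a cycle $x_0,\dots,x_k=x_0$, and put $y_i=Gx_i$ and $w_i=w_t(x_i)$. We use (3.2) and then the cyclic monotonicity of $\operatorname{prox}_{t\psi}$ at the points $x_i+ty_i$. This gives

$$\sum_i\langle x_i,y_{i+1}-y_i\rangle\le\sum_i\langle w_i,y_{i+1}-y_i\rangle\le-\frac1t\sum_i\langle w_i,x_{i+1}-x_i\rangle .$$

By Step III, the right-hand side tends to $\langle v,\sum_i(x_{i+1}-x_i)\rangle=0$. Lemma 2.3 and maximality give $G^{-1}=\partial\Psi$ for some $\Psi\in\Gamma_0(H)$. Hence $G=\nabla\Psi^*$.

Step V. Finally, let $\dim H<\infty$ and let $h$ be arbitrary.

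Put $V=\operatorname{span}(R-R)$. The map $G-P_VG$ is constant, and $G=GP_V$ by Lemma 2.4. It therefore suffices to treat the continuous monotone map $G_0=P_VG|_V$ on $V$. Let $O$ be the interior of $P_VR$ in $V$, which is nonempty.

Suppose that $x_0\in V$ and $G_0x_0\in O$. For all $x\in H$ near $x_0$ we have $N_R(Gx)=V^\perp$, so (3.1) gives

$$P_V(x-P_Dx)=0\quad\text{and}\quad P_VGx=P_V\nabla h(P_Dx).$$

The first equality shows that, near $x_0$, the function $d_D^2$ is invariant under small translations along $V$. The same then holds for its gradient $2(I-P_D)$. Consequently,

$$G_0(x_0+\xi)=P_V\nabla h(P_Dx_0+\xi)\quad\text{for all small }\xi\in V.$$

Thus $G_0$ is locally a gradient on $G_0^{-1}(O)$.

For $y\in O$, let $a(y)$ be the element of least norm in $G_0^{-1}y$, and put $a_\varepsilon=(G_0+\varepsilon I)^{-1}$. Let $O'$ be open and convex, with compact closure in $O$. By Lemma 2.2(c) and (d), for small $\varepsilon$ we have

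$$G_0a_\varepsilon(y)=y-\varepsilon a_\varepsilon(y)\in O,\quad y\in O'.$$

So $a_\varepsilon$ is, locally on $O'$, the inverse of the gradient of a strongly convex function. Hence it is locally a gradient. Being monotone, it is the gradient of a convex function on $O'$. Letting $\varepsilon\downarrow0$, we see that $a$ is cyclically monotone on $O$.

Choose $\Psi\in\Gamma_0(V)$ with $a(y)\in\partial\Psi(y)$ on $O$. After adding $\iota_{P_VR}$, we may assume that $\operatorname{dom}\Psi\subset P_VR$. Let $y=G_0x$ and $y'\in O$. For $0<\theta<1$, the point $y_\theta=y+\theta(y'-y)$ lies in $O$, and the monotonicity of $G_0$ gives

$$\Psi(y')-\Psi(y_\theta)\ge\langle a(y_\theta),y'-y_\theta\rangle\ge(1-\theta)\langle x,y'-y\rangle.$$

Letting $\theta\downarrow0$, we get $\Psi(y')\ge\Psi(y)+\langle x,y'-y\rangle$. This extends to all $y'\in\operatorname{dom}\Psi$ by the continuity of $\Psi$ along segments. Hence $G_0^{-1}\subset\partial\Psi$, and we conclude as in Step IV. □

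**Corollary 3.1** *In any real Hilbert space, a monotone product of three metric projections is a proximal mapping. A monotone product of two metric projections is a metric projection.*

*Proof* The middle factor $P_K$ is the gradient of the convex function $\frac12\|\cdot\|^2-\frac12d_K^2$. This gives the first assertion.

For $G=P_CP_D$, take $h=\frac12\|\cdot\|^2$. With $y=Gx$, we have

$$w_t(x)=P_D\Big(\frac{x+ty}{1+t}\Big)\to P_Dy\quad\text{as }t\to\infty.$$

By (3.2), $Gy=G(P_Dy)=y$. So $G$ is firmly nonexpansive and fixes every point of $R$. It follows that $\langle x-Gx,y-Gx\rangle\le0$ for all $x\in H$ and $y\in R$, that is, $G=P_R$. □

**Example 3.1** The first assertion is false for four factors. Regard $\mathbb C^2$ as $\mathbb R^4$, and let $P_1,P_2,P_3$ be the projections onto the complex lines through $(1,0)$, $(1,1)$ and $(1,i)$. Then

$$P_1P_2P_3P_1=\frac{1+i}{4}\,P_1.$$

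This map is firmly nonexpansive, because $\frac14\ge|\frac{1+i}4|^2$. It is not symmetric, so it is not a gradient.

**Remark 3.1** Corollary 3.1 requires neither cones nor commutativity, in contrast with [11], and it does not assume that the sets intersect. We do not know whether Theorem 3.1 holds for nonconvex $h$ in infinite dimensions.

## 4 Constrained convex minimization problems

Let $f:H\to\mathbb R$ be convex with an $L$-Lipschitzian gradient, where $L>0$. Let $\Omega$ be the set of minimizers of $f$ over $C$, and put $h=\frac12\|\cdot\|^2-\lambda f$. The gradient $\nabla h$ is nonexpansive for $\lambda\le2/L$, and $h$ is convex for $\lambda\le1/L$.

If $\lambda<1/L$, then $\nabla h=\operatorname{prox}_\phi$ for the differentiable convex function $\phi=h^*-\frac12\|\cdot\|^2$. In that case we put

$$\Pi=\operatorname{prox}_{\phi+\iota_C},\qquad m(x)=x-\Pi x-\nabla\phi(\Pi x)\in N_C(\Pi x).$$

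**Theorem 4.1** *Let $0<\lambda\le2/L$.*

(i) *Suppose that $\lambda\le1/L$ or that $\dim H<\infty$. Then $G_\lambda$ is monotone if and only if it is a resolvent, and if and only if it is a proximal mapping. The same holds for $G_\lambda P_C$.*

(ii) *If $\lambda<1/L$ and (1.1) holds on $H$ with $-1<s\le0$, then*

$$\|G_\lambda x-\Pi x\|\le\sqrt{-s}\,\|m(x)\|,\quad x\in H.$$

*In particular, for $\lambda<1/L$, the map $G_\lambda$ is a resolvent if and only if $G_\lambda=\Pi$.*

*Proof* Proximal mappings are resolvents, and resolvents are monotone. So (i) follows from Theorem 3.1 with $D=H$ or $D=C$.

For (ii), put $m=m(x)$ and $e=G_\lambda x-\Pi x$. Then $G_\lambda(x-m)=\Pi x$ and $\langle e,m\rangle\le0$. Lemma 2.1(c) at the points $x$ and $x-m$ gives

$$\|e\|^2+\frac{1+s}{1-s}\big(\|m\|^2+\|e\|^2\big)\le\|m\|^2,$$

that is, $\|e\|^2\le-s\|m\|^2$. □

We turn to $s>0$. A mapping that is $\alpha$-averaged on $H$ with $\alpha<\frac12$ is bijective [17], so (1.1) on all of $H$ forces $C=H$. We therefore require (1.1) only on $C$. Let $V$ be the closed span of $C-C$, and put $v=P_V\nabla f$.

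**Theorem 4.2** *Let $\lambda>0$ and $0<s<1$. If (1.1) holds on $C$ for a resolvent $J$, then $G_\lambda x=x-\lambda v(x)$ for all $x\in C$.*

*Proof* Put $G=G_\lambda$ and $\nu(x)=x-\lambda\nabla f(x)-Gx\in N_C(Gx)$. Let $M$ be a common Lipschitz constant of $G$ and $\nu$. For $x,x'\in C$,

$$0\le-\langle\nu(x),Gx'-Gx\rangle\le\langle\nu(x')-\nu(x),Gx'-Gx\rangle\le M^2\|x'-x\|^2. \tag{4.1}$$

Fix $x,z_1,z_2\in C$. For $0<t\le1$, put $x_i=x+t(z_i-x)$, $d=z_1-z_2$ and $\Delta=Gx_1-Gx_2\in V$. Then $\|\Delta\|\le Mt\|d\|$. The monotonicity of $J$ gives $\langle\Delta,d\rangle\ge st\|d\|^2$, and (4.1) gives $\langle\Delta,\nu(x)\rangle=O(t^2)$. Hence, for every $\rho\in\mathbb R$,

$$st\|d\|^2\le Mt\|d\|\,\|d-\rho P_V\nu(x)\|+O(t^2).$$

Letting $t\downarrow0$ and rescaling, we obtain $s\|d\|\le M\|d-P_V\nu(x)\|$ for all $d\in\mathbb R_+(C-C)$. This set is dense in $V$, so $P_V\nu(x)=0$. Since $Gx-x\in V$, the assertion follows. □

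**Theorem 4.3** *Let $\Omega\ne\varnothing$. For $i=1,2$, let $\lambda_i>0$, $0<s_i<1$ and $\kappa_i=\lambda_i/(1-s_i)$, and suppose that $\kappa_1\ne\kappa_2$. The following are equivalent:*

(a) *there are resolvents $J_{r_1},J_{r_2}$ of one maximal monotone operator $Q$ that map $C$ into itself and satisfy $G_{\lambda_i}=s_iI+(1-s_i)J_{r_i}$ on $C$;*

(b) *$f=\min_Cf+\frac a2d_\Omega^2$ on $C$ for some $a\ge0$ with $a\kappa_1<1$ and $a\kappa_2<1$.*

*Proof* Assume (a). By Theorem 4.2, $J_{r_i}=I-\kappa_iv$ on $C$. If $v=0$ on $C$, then (b) holds with $a=0$. Otherwise $r_1\ne r_2$, say $r_1<r_2$. Put

$$\rho=\Big(1-\frac{r_1}{r_2}\Big)\kappa_2,\qquad q=\frac{r_1\kappa_2}{r_2\kappa_1}.$$

For $x\in C$, the point $x'=x-\rho v(x)$ lies on the segment $[x,J_{r_2}x]\subset C$. Lemma 2.2(b) gives $J_{r_2}x=J_{r_1}x'$, that is, $v(x')=qv(x)$. By iteration, the points

$$x_k=x-\rho(1+q+\dots+q^{k-1})v(x)$$

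lie in $C$ and satisfy $v(x_k)=q^kv(x)$. For $p\in\Omega$, convexity gives $\langle v(x_k),x_k-p\rangle\ge f(x_k)-f(p)\ge0$. Hence

$$\langle v(x),x_k-p\rangle\ge0. \tag{4.2}$$

Applying this at a point with $v(x)\ne0$, we get $q<1$. Put $a=(1-q)/\rho$. For every $x\in C$, we have $x_k\to x_\infty=x-v(x)/a$ and $v(x_\infty)=0$. So $x_\infty\in\Omega$, and (4.2) shows that $x_\infty=P_\Omega x$. Thus $v=a(I-P_\Omega)$ on $C$, which gives the formula for $f$.

The monotonicity of $J_{r_i}$ between $x\in C\setminus\Omega$ and $P_\Omega x$ gives $a\kappa_i\le1$. The definition of $a$ reads

$$r_1(\kappa_1^{-1}-a)=r_2(\kappa_2^{-1}-a).$$

Since $\kappa_1\neq\kappa_2$, both inequalities are strict.

Conversely, assume (b). Then $v=a(I-P_\Omega)$ on $C$, so $x-\lambda_iv(x)\in C$ and $G_{\lambda_i}x=x-\lambda_iv(x)$ for $x\in C$. If $a=0$, take $Q=0$. Otherwise, take $Q=I-P_\Omega$, whose resolvents are $J_r=I-\frac r{1+r}(I-P_\Omega)$, and choose $r_i$ with $\frac{r_i}{1+r_i}=a\kappa_i$. □

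**Corollary 4.1** *Let $\Omega\neq\varnothing$, let $\lambda_n\in(0,2/L)$ tend to $2/L$, and put $s_n=(2-\lambda_nL)/4$. Suppose, as in [3, Theorems 5.3 and 5.4], that $G_{\lambda_n}=s_nI+(1-s_n)J_{r_n}$ on $C$ for resolvents of one maximal monotone operator. If these resolvents map $C$ into itself, then $f=\min_Cf+\frac a2d_\Omega^2$ on $C$ with $0\le a\le L/2$.*

*Proof* The numbers $\kappa_n=4\lambda_n/(2+\lambda_nL)$ are smaller than $2/L$ and tend to $2/L$. Apply Theorem 4.3 to pairs of distinct values. □

## 5 Applications to alternating projections

For general $f$, averagedness cannot imply linear convergence, because $G_\lambda$ is a resolvent for every $f$ when $C=H$ and $\lambda\le1/L$. We now take $f=\frac12d_K^2$ and $\lambda=1$, so that $G_\lambda$ is the alternating projection map

$$T=P_CP_K.$$

For $0\le c\le1$, Lemma 2.1 shows that $T$ is $\frac{1+c}{2+c}$-averaged if and only if

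$$2(1+c)\langle Tx-Tx',W\rangle+c\|W\|^2\ge0,\qquad W=(I-T)x-(I-T)x', \tag{5.1}$$

for all $x,x'\in H$. This is (1.1) with $s=-c/(2+c)$. It always holds for $c=1$. The value $c=\frac13$ corresponds to the averagedness constant $\frac47$ and to $s=-\frac17$.

**Theorem 5.1** *Let $F=C\cap K\ne\varnothing$, and suppose that $T=P_CP_K$ is $\frac{1+c}{2+c}$-averaged for some $c\in[0,\frac13]$. Then*

$$d_F(P_Cx)\le c\,d_F(x)\quad(x\in K),\qquad d_F(P_Kx)\le c\,d_F(x)\quad(x\in C). \tag{5.2}$$

*Consequently, for every $x\in H$ and $n\ge1$,*

$$d_F(T^nx)\le c^{2n-1}d_F(x), \tag{5.3}$$

*and $T^nx$ converges strongly to a point $x^*\in F$ with $\|T^nx-x^*\|\le2c^{2n-1}d_F(x)$.*

*Proof* The case $c=0$ follows by letting $c\downarrow0$, so we assume $c>0$.

Step I. We introduce a quadratic penalty path.

Fix $u\in H\setminus F$, and put $\delta=d_F(u)$. For $\mu>0$, let $z=z(\mu)$ minimize $\|z-u\|^2+\mu d_C(z)^2$ over $K$. Put

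$$y=P_Cz,\qquad b=z-y\in N_C(y),\qquad \nu=u-z-\mu b\in N_K(z).$$

The last inclusion is the optimality condition, and it characterizes $z$. Comparison with $P_Fu$ gives

$$\|u-z\|^2+\mu\|b\|^2\le\delta^2. \tag{5.4}$$

Every weak cluster point of $z(\mu)$ as $\mu\to\infty$ therefore lies in $F$. By weak lower semicontinuity of the norm and (5.4),

$$\|u-z\|\to\delta\quad\text{and}\quad\mu\|b\|^2\to0\quad\text{as }\mu\to\infty. \tag{5.5}$$

The monotonicity of $N_K$ and $I-P_C$ gives $\|z(\mu)-z(\mu')\|\le|\mu-\mu'|\,\|b(\mu)\|$. So $z,y,b,\nu$ are locally Lipschitzian in $\mu$, and hence differentiable almost everywhere.

Step II. We estimate the derivatives, denoted by dots, at a point where they all exist.

The normal cone inequalities, used for increments of both signs, give

$$\langle\dot z,\nu\rangle=\langle\dot y,b\rangle=0,\qquad\langle\dot z,\dot\nu\rangle\ge0,\qquad\langle\dot y,\dot b\rangle\ge0. \tag{5.6}$$

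Differentiating the definition of $\nu$, we obtain $\dot z+\dot\nu+b+\mu\dot b=0$. Take the inner product with $\dot z=\dot y+\dot b$ and use (5.6). This gives

$$\mu\big(\|\dot b\|^2+\langle\dot y,\dot b\rangle\big)\le-\langle\dot b,b\rangle. \tag{5.7}$$

Next, let $t\in\mathbb R$, $t^\pm=\max\{\pm t,0\}$ and $\eta>0$. Consider

$$x=z(\mu+\eta)+\eta t^+\nu(\mu+\eta),\qquad x'=z(\mu)+\eta t^-\nu(\mu).$$

Then $Tx=y(\mu+\eta)$ and $Tx'=y(\mu)$. Apply (5.1), divide by $\eta^2$ and let $\eta\downarrow0$ to obtain

$$2(1+c)\langle\dot y,\dot b+t\nu\rangle+c\|\dot b+t\nu\|^2\ge0.$$

Since $\langle\dot y,\nu\rangle=-\langle\dot b,\nu\rangle$ by (5.6), this reads

$$2(1+c)\langle\dot y,\dot b\rangle+c\|\dot b\|^2-2t\langle\dot b,\nu\rangle+ct^2\|\nu\|^2\ge0,\quad t\in\mathbb R.$$

Suppose that $\nu\ne0$. Let the subscripts $\parallel$ and $\perp$ denote the components parallel and orthogonal to $\nu$. Minimizing over $t$ gives

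$$\langle\dot y,\dot b\rangle\ge\frac{1-c}{2c}\|\dot b_\parallel\|^2-\frac c{2(1+c)}\|\dot b_\perp\|^2.$$

The left-hand side is nonnegative, so the right-hand side may be multiplied by any $\tau\in(0,1]$. Put

$$\omega_1=1+\tau\frac{1-c}{2c},\qquad\omega_2=1-\tau\frac c{2(1+c)}.$$

Then (5.7) yields

$$\mu\big(\omega_1\|\dot b_\parallel\|^2+\omega_2\|\dot b_\perp\|^2\big)\le-\langle\dot b,b\rangle.$$

By the weighted Cauchy-Schwarz inequality,

$$\langle\dot b,b\rangle^2\le\big(\omega_1\|\dot b_\parallel\|^2+\omega_2\|\dot b_\perp\|^2\big)\Big(\frac{\|b_\parallel\|^2}{\omega_1}+\frac{\|b_\perp\|^2}{\omega_2}\Big).$$

The last two inequalities imply

$$-\mu\langle\dot b,b\rangle\le\frac{\|b\|^2}{\omega_1}+\Big(\frac1{\omega_2}-\frac1{\omega_1}\Big)\|b_\perp\|^2. \tag{5.8}$$

Step III. We claim that

$$\sqrt{1-c^2}\,\mu\|b(\mu)\|\le d_F(u),\quad\mu>0. \tag{5.9}$$

Put $X(\mu)=\mu^2\|b\|^2/\delta^2$. By (5.4), $\|\nu+\mu b\|\le\delta$. Hence, wherever $X>1$, we have $\nu\ne0$ and $\mu\|b_\perp\|\le\delta$. Almost everywhere on that set, (5.8) gives

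$$\mu\dot X\ge2\Big(1-\frac1{\omega_1}\Big)X-2\Big(\frac1{\omega_2}-\frac1{\omega_1}\Big)=k_\tau(X-X_\tau),$$

where

$$k_\tau=2\Big(1-\frac1{\omega_1}\Big)>0,\qquad X_\tau=\frac{\omega_1-\omega_2}{\omega_2(\omega_1-1)}=\frac1{(1-c^2)\omega_2}>1.$$

Thus $\mu^{-k_\tau}(X-X_\tau)$ is nondecreasing from any point at which it is positive.

Suppose that $X(\mu_0)>1/(1-c^2)$ for some $\mu_0$. Then $X(\mu_0)>X_\tau$ for small $\tau$, and so $X(\mu)\to\infty$. In particular, $X$ eventually exceeds $X_1$, and we may use $\tau=1$. Because $c\le\frac13$,

$$k_1=\frac{2(1-c)}{1+c}\ge1.$$

It follows that $\liminf_{\mu\to\infty}X(\mu)/\mu>0$. But $X/\mu=\mu\|b\|^2/\delta^2\to0$ by (5.5). This contradiction proves (5.9). For $u\in F$, (5.9) holds trivially, with $z=u$ and $b=0$.

Step IV. We prove (5.2).

First let $u\in K\setminus F$. We use the classical passage from bounded multipliers to an error bound. Since $\nu\in N_K(z)$ and $b\in N_C(y)$,

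$$\|u-z\|^2=\langle\nu+\mu b,u-z\rangle\le\mu\langle b,u-y\rangle\le\mu\langle b,u-P_Cu\rangle\le\mu\|b\|\,d_C(u).$$

Letting $\mu\to\infty$ and using (5.5) and (5.9), we get

$$\sqrt{1-c^2}\,d_F(u)\le d_C(u),\quad u\in K. \tag{5.10}$$

By (2.1), $d_F(P_Cu)^2\le d_F(u)^2-d_C(u)^2\le c^2d_F(u)^2$. This is the first inequality in (5.2).

Now let $x\in C$, and put $z=P_Kx$, $\nu_0=x-z$ and $b=z-P_Cz$. We may assume $b\ne0$, so that $\nu_0\ne0$. From $\langle b,x-P_Cz\rangle\le0$ we get $\langle b,\nu_0\rangle\le-\|b\|^2$.

Put $t=\|b\|^2/\|\nu_0\|^2$. For each $\mu>0$, the point $z$ satisfies the optimality condition of Step I for $u=z+\mu(b+t\nu_0)$. Hence (5.9) gives

$$\sqrt{1-c^2}\,\mu\|b\|\le d_F(z)+\mu\|b+t\nu_0\|.$$

Dividing by $\mu$ and letting $\mu\to\infty$, we obtain

$$(1-c^2)\|b\|^2\le\|b+t\nu_0\|^2\le\|b\|^2-\frac{\|b\|^4}{\|\nu_0\|^2}.$$

So $\|b\|\le c\|\nu_0\|$. Together with (5.10) and (2.1), this gives

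$$(1-c^2)d_F(z)^2\le\|b\|^2\le c^2\|\nu_0\|^2\le c^2\big(d_F(x)^2-d_F(z)^2\big).$$

Hence $d_F(z)\le c\,d_F(x)$, and (5.2) is proved.

Since $d_F(P_Kx)\le d_F(x)$ for every $x\in H$, (5.3) follows. Finally, (2.1) gives $\|T^mx-T^nx\|\le2d_F(T^nx)$ for $m\ge n$, which proves the last assertion. □

**Remark 5.1** The factor in (5.3) is optimal. For two lines in the plane whose angle has cosine $c$, the map $T$ is $\frac{1+c}{2+c}$-averaged [6] and $\|T^n\|=c^{2n-1}$ [8]. Theorem 5.1 extends the estimate obtained from [6, 7] to arbitrary intersecting closed convex sets when $c\le\frac13$. The regularity of the intersection, which is a hypothesis in [9], is here the conclusion (5.10).

The restrictions $c\le\frac13$ and $F\neq\varnothing$ are both necessary.

**Example 5.1** Let $K$ be the horizontal axis in $\mathbb R^2$, and let $C$ be the epigraph of a smooth convex function $g\ge0$. Then

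$$T(x_1,x_2)=(\xi,g(\xi)),\quad\text{where }\xi+g(\xi)g'(\xi)=x_1.$$

Put $\Lambda=g'^2+gg''\geq0$. For a direction $e=(e_1,e_2)$, the derivative of $T$ satisfies

$$T'e=k(1,g'),\qquad e-T'e=(k\Lambda,w),$$

where $k=e_1/(1+\Lambda)$ and $w=e_2-kg'$. For $c>0$, it follows that

$$2(1+c)\langle T'e,e-T'e\rangle+c\|e-T'e\|^2\ge(1+c)k^2\Big(2\Lambda-\frac{1+c}c\,g'^2\Big).$$

Suppose that

$$2\big(g'^2+gg''\big)\ge\frac{1+c}c\,g'^2. \tag{5.11}$$

Then $\|T'-(1-\alpha)I\|\le\alpha$ for $\alpha=\frac{1+c}{2+c}$, and so $T$ is $\alpha$-averaged.

(i) Take $g(\xi)=\xi^q$ with $q\ge2$ even, so that $F=\{0\}$. Tangential pairs of this kind are standard examples of slow convergence; see [18]. Here $gg''=(1-\frac1q)g'^2$, so (5.11) holds whenever

$$c\ge\frac q{3q-2}.$$

Every $c>\frac13$ satisfies this for large $q$. On the other hand, the first coordinates of $T^n(1,0)$ obey $\xi_n=\xi_{n+1}+q\xi_{n+1}^{2q-1}$. Thus $\xi_n\downarrow0$ and $\xi_{n+1}/\xi_n\to1$. For every $\alpha>\frac47$, there is therefore an $\alpha$-averaged product of two projections in the plane, with intersecting sets, whose iterates do not converge linearly.

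(ii) Fix any $c>0$. Take $g(\xi)=1+\xi^4$, and replace $K$ by the segment $[-\varepsilon,\varepsilon]\times\{0\}$, so that $C\cap K=\varnothing$. For small $\varepsilon$, (5.11) holds on $[-\varepsilon,\varepsilon]$, and $T'=0$ where $|x_1|>\varepsilon$. Hence $T$ is $\frac{1+c}{2+c}$-averaged. Starting from $(\varepsilon,0)$, the first coordinates satisfy $\xi_n=\xi_{n+1}+4\xi_{n+1}^3(1+\xi_{n+1}^4)$. So the iterates converge to the fixed point $(0,1)$, but not linearly.
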